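\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\om}{\bm{\omega}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of the Distribution-aware Bound for $\ell_1$ Analysis Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the number of Gaussian measurements from which weighted $\ell_1$ analysis minimization recovers a random signal. Takbiri and Daei bounded the relevant expected statistical dimension by means of a quoted inequality for clipped Gaussian variables. The known route to that inequality differentiates twice in the correlation, using a distributional form of Price's theorem. We obtain it by expanding a single nonnegative expectation, which gives a short and self-contained proof of the whole bound. The formula printed in their theorem replaces second moments by products of first moments, and we show by example that it is false as printed. We prove the bound with the correct moments, for every analysis operator, all nonnegative weights and every signal distribution. We also deduce the formula of their appendix whenever its factorization is valid, and a bound in terms of marginals alone that is always valid.
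\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing in the analysis model seeks a signal $\bm{x}\in\R^n$ from measurements $\bm{y}=\bm{Ax}\in\R^m$, given that $\bm{\Omega x}$ has many zeros for a known operator $\bm{\Omega}=[\om_1,\dots,\om_p]^T\in\R^{p\times n}$. If some coefficients are more likely to vanish than others, it is natural to choose weights $v_i\ge0$ and solve
\begin{align}\label{eq.problem}
\mathsf{P}_{\bm{\Omega},\bm{v}}:~~&\min_{\bm{w}\in\R^n} f(\bm{w}):=\sum_{i=1}^p v_i|\om_i^T\bm{w}|\nonumber\\
&\text{s.t.}~~\bm{Aw}=\bm{y}.
\end{align}
For Gaussian $\bm{A}$, the number of measurements needed is governed by the statistical dimension of the descent cone of $f$ at $\bm{x}$ \cite{amelunxen}. The main theorem of Takbiri and Daei \cite[Theorem 3]{takbiri} is an explicit upper bound for the mean of this quantity over a random $\bm{x}$, which they minimize to select $\bm{v}$. Our purpose is to give a simpler proof of that bound.

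\subsection{Contributions, Prior Arts and Key Differences}
D\'iaz, Junca, Rinc\'on and Velasco \cite{diaz} introduced the expected statistical dimension as a criterion for choosing weights when $\bm{\Omega}$ is the identity. Genzel, Kutyniok and M\"arz \cite{genzel} treated a general $\bm{\Omega}$, with a fixed signal and equal weights, by building a point of the polar cone from clipped Gaussian variables. The weighted, random version is in \cite{takbiri}. We use the same point and claim no novelty for it.

The difficulty is to bound the covariance of two correlated Gaussian variables clipped at different levels. In \cite{takbiri} this step is quoted from \cite[Lemma 6.12]{genzel}. The known approach is to show that the covariance is a convex function of the correlation $\rho\in[0,1]$ by Price's theorem \cite{price}. Clipping is not smooth, and Voigtlaender \cite{voigtlaender} proved Price's theorem for tempered distributions in order to justify this step for \cite{genzel}. His argument, written out for equal levels in \cite[Lemma 3]{voigtlaender}, expresses the second derivative in $\rho$ through four point masses, determines its sign, and checks continuity at the endpoints.

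For equal levels one could instead invoke the Gaussian maximal correlation inequality \cite{gebelein}. For unequal levels, which the weights force on us, that inequality gives a larger constant than the one required (Remark \ref{rem.clip}).

Our contribution is a direct proof of the covariance inequality. We write clipping as multiplication by a factor that decreases with the modulus of the argument. Any two such factors are similarly ordered, so the product of their increments is nonnegative, and expanding this product gives the inequality. The device is the classical one behind Chebyshev's inequality \cite[Section 2.17]{hardy}. The comparison of the Gaussian density at reflected points, which we also need, already appears in \cite{voigtlaender}. We have not seen the two combined in this way. The proof takes no derivative in $\rho$, uses no distributions or orthogonal expansions, and treats both signs of $\rho$ together. The rest is one second-moment computation, made jointly in the signal and the Gaussian vector.

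The statement itself needs a correction. The formula displayed in \cite[Theorem 3]{takbiri} differs from the one derived in \cite[Appendix B]{takbiri}, and neither holds for all distributions (Section \ref{sec.examples}). Theorem \ref{thm.main} below is the inequality that the argument of \cite{takbiri} yields before it factorizes expectations of products. It has the same constants and no additional hypothesis. Corollary \ref{cor.marginal} gives its precise relation to both formulas.

\subsection{Outline}
Section \ref{sec.geometry} collects the geometric definitions. Section \ref{sec.main} states the results, Section \ref{sec.examples} shows that the correction is needed, and Section \ref{sec.conclusion} concludes. The proofs are in the Appendix and rely on none of the cited results.

\subsection{Notation}
We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The rows $\om_i$ are nonzero, since zero rows can be deleted without changing $f$. The analysis signs are $s_i=\sgn(\om_i^T\bm{x})\in\{-1,0,1\}$, the analysis support is $\cS=\{i:s_i\ne0\}$, and $\beta_i=\Prob\{i\in\cS\}$. The vector $\bm{g}\sim\mathcal{N}(\bm{0},\bm{I}_n)$ is independent of $\bm{x}$. Clipping at level $a\ge0$ is the odd function $c_a(\xi)=\sgn(\xi)(|\xi|\wedge a)$. Finally,
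\begin{align}
h(b)&:=\sqrt{\frac{2}{\pi}}\,\frac{e^{-b^2/2}}{b}+\erf\Big(\frac{b}{\sqrt2}\Big)-1,\qquad b>0,\\
Q(a,b)&:=\erf\Big(\frac{a\wedge b}{\sqrt2}\Big)-ab\,h(a\vee b),\qquad a,b\ge0,
\end{align}
with $Q(0,0):=0$. A quotient $0/0$ is read as $0$.

\section{Convex Geometry}\label{sec.geometry}
\subsection{Descent Cones}
The descent cone of $f$ at $\bm{x}$ is
\begin{align}
\mathcal{D}(f,\bm{x})=\bigcup_{\tau>0}\{\bm{d}\in\R^n:f(\bm{x}+\tau\bm{d})\le f(\bm{x})\}.
\end{align}
For $f$ as in \eqref{eq.problem}, it is a polyhedral cone determined by the signs $s_i$. Its polar $\mathcal{D}^\circ(f,\bm{x})$ is the cone of all $\bm{u}$ with $\bm{u}^T\bm{d}\le0$ for every $\bm{d}\in\mathcal{D}(f,\bm{x})$. We need one fact about it. If $t\ge0$ and $\bm{z}\in\R^p$ satisfy
\begin{align}\label{eq.polar}
z_i=tv_is_i~~(i\in\cS),\qquad |z_i|\le tv_i~~(i\notin\cS),
\end{align}
then $\bm{u}=\bm{\Omega}^T\bm{z}$ lies in $\mathcal{D}^\circ(f,\bm{x})$. Indeed, $\bm{u}^T\bm{w}\le tf(\bm{w})$ for all $\bm{w}$, with equality at $\bm{w}=\bm{x}$, so that $\tau\bm{u}^T\bm{d}\le t\,[f(\bm{x}+\tau\bm{d})-f(\bm{x})]$.

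\subsection{Statistical Dimension}
\begin{defn}[\cite{amelunxen,diaz}]
A closed convex cone $\mathcal{C}\subseteq\R^n$ has statistical dimension $\delta(\mathcal{C})=\E_{\bm{g}}\dist^2(\bm{g},\mathcal{C}^\circ)$. The expected statistical dimension of $\mathsf{P}_{\bm{\Omega},\bm{v}}$ is
\begin{align}\label{eq.def}
\overline{\delta}(\bm{v}):=\E_{\bm{x}}\,\delta(\mathcal{D}(f,\bm{x}))=\E\dist^2\big(\bm{g},\mathcal{D}^\circ(f,\bm{x})\big).
\end{align}
\end{defn}
For fixed $\bm{x}$ and standard Gaussian $\bm{A}$, recovery succeeds with probability at least $1-\varepsilon$ once $m\ge\delta(\mathcal{D}(f,\bm{x}))+\sqrt{8n\log(4/\varepsilon)}$ \cite[Theorem II]{amelunxen}. This motivates \eqref{eq.def} but is not used below.

\section{Main Results}\label{sec.main}
\subsection{Expected Sample Complexity}
The following lemma contains all the Gaussian analysis.

\begin{lem}\label{lem.clip}
Let $X,Y$ be jointly Gaussian, each with mean zero and variance one, and let $\rho=\E[XY]$. For all $a,b\ge0$,
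\begin{align}
\E[Xc_a(X)]&=\erf(a/\sqrt2),\label{eq.first}\\
\E[c_a(X)c_b(X)]&=Q(a,b),\label{eq.second}\\
\rho\,\E[c_a(X)c_b(Y)]&\le\rho^2Q(a,b).\label{eq.key}
\end{align}
\end{lem}
Proof. See Appendix \ref{proof.lemma}.

\begin{rem}[Unequal levels]\label{rem.clip}
Inequality \eqref{eq.key} is the form in which \cite[Lemma 6.12]{genzel} enters \cite{takbiri}. The maximal correlation inequality gives it only with $\sqrt{Q(a,a)Q(b,b)}$ in place of $Q(a,b)$. By \eqref{eq.second} and Cauchy--Schwarz, that constant is strictly larger when $0<a<b$.
\end{rem}

\begin{thm}\label{thm.main}
Let $\bm{x}\in\R^n$ have any distribution, and let $\bm{v}\in[0,\infty)^p$. Then
\begin{align}\label{eq.main}
\overline{\delta}(\bm{v})\le\inf_{t\ge0}\Big\{n-\frac{L(t,\bm{v})^2}{F(t,\bm{v})}\Big\},
\end{align}
where
\begin{align}
L(t,\bm{v})&:=\sum_{i=1}^p(1-\beta_i)\|\om_i\|_2\erf\Big(\frac{tv_i}{\sqrt2}\Big),\\
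F(t,\bm{v})&:=\sum_{i,j=1}^p\Big(G_{ij}\,\E[s_is_j]+H_{ij}\,\Prob\{i,j\notin\cS\}\Big),\label{eq.F}
\end{align}
and
\begin{align}
G_{ij}&:=(tv_i)(tv_j)\,\om_i^T\om_j,\\
H_{ij}&:=\frac{(\om_i^T\om_j)^2}{\|\om_i\|_2\|\om_j\|_2}\,Q(tv_i,tv_j).
\end{align}
\end{thm}
Proof. See Appendix \ref{proof.theorem}.

\begin{rem}[Comparison with \cite{takbiri}]
We have $n-L^2/F=\inf_{\lambda>0}(n-2\lambda L+\lambda^2F)$. Hence \eqref{eq.main} is exactly the first inequality of \cite[Appendix B]{takbiri}, and for deterministic $\bm{x}$ it is \cite[Lemma 1]{takbiri}. The symbols $v_{\min}$ and $v_{\max}$ used there stand for $v_i\wedge v_j$ and $v_i\vee v_j$, in accordance with \cite[Lemma 2]{takbiri}.
\end{rem}

\subsection{Bounds from the Marginals}
Let $\sigma_i:=\E[s_i\mid i\in\cS]$, with $\sigma_i:=0$ if $\beta_i=0$, so that $\E s_i=\sigma_i\beta_i$. In \cite{takbiri}, $\sigma_i$ is defined through a density of $\om_i^T\bm{x}$. We take this to mean the density of its nonzero values, since without atoms at zero every $\beta_i$ equals $1$ and the bound is just $n$. The denominator printed in \cite[Theorem 3]{takbiri} is then
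\begin{align}\label{eq.F0}
F_0:=\sum_{i,j=1}^p\Big(G_{ij}\sigma_i\sigma_j\beta_i\beta_j+H_{ij}(1-\beta_i)(1-\beta_j)\Big),
\end{align}
after the misprint $\om_k^T\om_k$ is corrected to $\om_k^T\om_{k'}$. To describe what $F_0$ omits, put $\kappa_i:=(\beta_i-\sigma_i^2\beta_i^2)^{1/2}$ and
\begin{align}
R_{ij}:=|G_{ij}|\,\kappa_i\kappa_j+H_{ij}\big((\beta_i\wedge\beta_j)-\beta_i\beta_j\big).
\end{align}

\begin{cor}\label{cor.marginal}
(i) Suppose that, whenever $i\ne j$ and $\om_i^T\om_j\ne0$, the signs $s_i,s_j$ are uncorrelated and so are the indicators $1_{i\in\cS},1_{j\in\cS}$. Then the denominator in \eqref{eq.main} is $F=F_0+\sum_iR_{ii}$.

(ii) For every distribution of $\bm{x}$, inequality \eqref{eq.main} remains true with $F$ replaced by $F_0+\sum_{i,j}R_{ij}$.
\end{cor}
Proof. See Appendix \ref{proof.corollary}.

\begin{rem}[Effective parameters]
Part (i) is the final formula of \cite[Appendix B]{takbiri}, whose symbol $\sigma_{ij}$ we read as $\sigma_i\sigma_j$. Its hypothesis is the factorization used tacitly there. Part (ii) shows that the support probabilities and expected signs suffice for an explicit bound under arbitrary dependence, as \cite{takbiri} intended.
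\end{rem}

\section{Examples}\label{sec.examples}
One family of examples shows that neither the diagonal term nor the hypothesis of Corollary \ref{cor.marginal}(i) can be dropped. Take $n=1$ and $\om_i=v_i=1$ for $i=1,\dots,p$. Let $x$ be zero with probability $1/2$ and standard Gaussian otherwise. The descent cone is $\{0\}$ at $x=0$ and a half-line elsewhere, with statistical dimensions $0$ and $1/2$. Thus
\begin{align}
\overline{\delta}(\bm{v})=1/4,\qquad\beta_i=1/2,\qquad\sigma_i=0.
\end{align}
Choose $t=2$. Since $\erf(\sqrt2)>0.95$ and $0<Q(2,2)\le1$ by \eqref{eq.second}, we have
\begin{align}
L^2>0.9\,\frac{p^2}{4},\qquad 0<F_0\le\frac{p^2}{4},\qquad 0<R_{ii}\le\frac94.
\end{align}

First, $n-L^2/F_0<0.1<\overline{\delta}(\bm{v})$ for every $p$. So the formula printed in \cite[Theorem 3]{takbiri} fails even for $p=1$, where there is no dependence between coefficients.

Second, for $p\ge45$,
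\begin{align}
n-\frac{L^2}{F_0+\sum_iR_{ii}}<1-\frac{0.9}{1+9/p}\le\frac14=\overline{\delta}(\bm{v}).
\end{align}
So the final formula of \cite[Appendix B]{takbiri} can fail for dependent coefficients.

Here all inner products and weights equal $1$, and the expected signs vanish with or without conditioning. Both conclusions are therefore independent of how one reads $\om_k^T\om_k$, $v_{\min}$, $v_{\max}$ and $\sigma_k$ in \cite{takbiri}.

\section{Conclusion}\label{sec.conclusion}
The distribution-aware bound for weighted $\ell_1$ analysis minimization follows from two moments of one random point of the polar cone. The only delicate step, the covariance inequality for clipped Gaussian variables, is a consequence of Chebyshev's symmetrization. The resulting bound involves pairwise statistics of the analysis signs. These may be replaced by marginal statistics at the cost of the explicit terms $R_{ij}$.

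\appendix
\subsection{Proof of Lemma \ref{lem.clip}}\label{proof.lemma}
Integration by parts gives $\E[Xc_a(X)]=\E[c_a'(X)]=\Prob\{|X|<a\}$, which is \eqref{eq.first}. The other two claims are trivial if $ab=0$ and are symmetric in $a,b$, so let $0<a\le b$. Then
\begin{align}
c_a(X)c_b(X)=Xc_a(X)-a(|X|-b)_+,
\end{align}
and $\E(|X|-b)_+=\sqrt{2/\pi}\int_b^\infty(\xi-b)e^{-\xi^2/2}\,d\xi=b\,h(b)$. This proves \eqref{eq.second}.

For \eqref{eq.key}, write $c_a(\xi)=\xi\,r_a(\xi)$ with $r_a(\xi):=a/(a\vee|\xi|)$. Both $r_a$ and $r_b$ are nonincreasing functions of $|\xi|$. Therefore
\begin{align}
W:=\big(r_a(X)-r_a(Y)\big)\big(r_b(X)-r_b(Y)\big)
\end{align}
is a bounded, nonnegative function of $(|X|,|Y|)$.

Given $(|X|,|Y|)$, the variable $\rho XY$ is at least as likely to equal $|\rho XY|$ as $-|\rho XY|$. Indeed, for $|\rho|<1$ the density of $(X,Y)$ at $(\xi,\eta)$ is a positive function of $(|\xi|,|\eta|)$ times $e^{\rho\xi\eta/(1-\rho^2)}$, while for $|\rho|=1$ we have $\rho XY=X^2$. Hence $\E[\rho XYW]\ge0$. Expanding $W$, and using first the symmetry between $X$ and $Y$ and then $\E[Y\mid X]=\rho X$, we get
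\begin{align}
0&\le\tfrac12\,\E[\rho XYW]\nonumber\\
&=\rho\,\E[XY\,r_a(X)r_b(X)]-\rho\,\E[XY\,r_a(X)r_b(Y)]\nonumber\\
&=\rho^2\,\E[c_a(X)c_b(X)]-\rho\,\E[c_a(X)c_b(Y)].
\end{align}
By \eqref{eq.second}, this is \eqref{eq.key}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm.main}}\label{proof.theorem}
Fix $t\ge0$. The variables $X_i:=\om_i^T\bm{g}/\|\om_i\|_2$ are standard Gaussian, with correlations $\rho_{ij}=\om_i^T\om_j/(\|\om_i\|_2\|\om_j\|_2)$. Set
\begin{align}
\bm{u}:=\sum_{i=1}^p\big(tv_is_i+1_{i\notin\cS}\,c_{tv_i}(X_i)\big)\,\om_i.
\end{align}
The coefficients satisfy \eqref{eq.polar}, so $\bm{u}\in\mathcal{D}^\circ(f,\bm{x})$. Both $X_i$ and $c_{tv_i}(X_i)$ have mean zero, and $\bm{g}$ is independent of $\bm{x}$. Hence \eqref{eq.first} gives $\E[\bm{g}^T\bm{u}]=L$, and
\begin{align}
\E\|\bm{u}\|_2^2={}&\sum_{i,j}G_{ij}\,\E[s_is_j]\nonumber\\
&+\sum_{i,j}\Prob\{i,j\notin\cS\}\,\om_i^T\om_j\,\E[c_{tv_i}(X_i)c_{tv_j}(X_j)]\nonumber\\
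\le{}&F,
\end{align}
where the last step is \eqref{eq.key} with $\rho=\rho_{ij}$, multiplied by $\|\om_i\|_2\|\om_j\|_2$. For $\lambda\ge0$ the point $\lambda\bm{u}$ is also in the polar cone, so \eqref{eq.def} yields
\begin{align}
\overline{\delta}(\bm{v})\le\E\|\bm{g}-\lambda\bm{u}\|_2^2\le n-2\lambda L+\lambda^2F.
\end{align}
If $F>0$, take $\lambda=L/F$. If $F=0$, then $\bm{u}=\bm{0}$ almost surely, so $L=0$, and we take $\lambda=0$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor.marginal}}\label{proof.corollary}
Subtracting \eqref{eq.F0} from \eqref{eq.F} gives
\begin{align*}
F-F_0=\sum_{i,j}\big(G_{ij}\,\mathrm{Cov}(s_i,s_j)+H_{ij}\,\mathrm{Cov}(1_{i\in\cS},1_{j\in\cS})\big).
\end{align*}
Since $\mathrm{Var}(s_i)=\kappa_i^2$, the diagonal terms equal $R_{ii}$. Under the hypothesis of (i), all other terms vanish. In general, the $(i,j)$ term is at most $R_{ij}$, because $|\mathrm{Cov}(s_i,s_j)|\le\kappa_i\kappa_j$, $\Prob\{i,j\in\cS\}\le\beta_i\wedge\beta_j$, and $H_{ij}\ge0$ by \eqref{eq.second}. Enlarging the denominator preserves \eqref{eq.main}, which proves (ii).\hfill$\square$

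\end{document}
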